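\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\mass}{\operatorname{mass}}
\newcommand{\spt}{\operatorname{spt}}

\title{\LARGE \bf
On the Exactness of Peak Estimation for Scalar Polynomial Systems
via a First Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Sehnalov\'a recently proved that a weighted occupation measure relaxation gives the exact peak value of a scalar polynomial system, even if trajectories blow up, and that its moment-sum-of-squares hierarchy converges. Her proof passes through a superposition principle. We give a short proof of the same theorems, under the same hypotheses, from one test function: a constant if the peak is infinite, and a bump function transported by the flow if it is finite. The superposition principle is not needed, and we recover it separately from test functions of the same kind.
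\end{abstract}

\section{Introduction}
\label{sec:introduction}

Peak estimation asks how large the state of a dynamical system can become when it starts in a given set. The question can be relaxed to a linear problem on occupation measures \cite{lasserre2008,miller} or, dually, on auxiliary functions \cite{fantuzzi}, and then approximated by the moment-sum-of-squares (moment-SOS) hierarchy \cite{lasserre2010}. To justify this method, one has to show that the linear problem has the correct value and that the hierarchy converges to it.

If no bound on the state is known, the state space can be compactified \cite{unbounded,infinite}, at the price of dynamics that may be singular at infinity. For scalar polynomial systems, Sehnalov\'a \cite{source} observed that the weight which removes the singularity is integrable along trajectories, and she proved both exactness and convergence. Most of that proof is spent on decomposing every feasible triple of measures into stopped trajectories. It introduces an artificial time, extends the vector field beyond infinity, bounds exit times, localizes the measures, builds coordinates along the flow and returns to the original time. For degree at most two it invokes the superposition theorem of \cite{infinite}, and convergence is deduced from \cite{tacchi}. We know of no other proof of these results.

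In this paper, we observe that there is never a need to follow a trajectory to infinity. If some trajectory blows up within the time horizon, the compactified peak equals one, and the trivial upper bound is sharp. Otherwise, the flow transports a bump function around the initial set to a smooth first integral that vanishes near infinity. This function certifies the peak value to any prescribed accuracy, and it is unaffected by the singularity and by the weight.

\subsection{Contribution}

We prove Theorems~1 and~2 of \cite{source} in full, for all degrees at once. The results are Sehnalov\'a's. Our contribution is Lemma~\ref{lem:certificate}, which takes the place of the superposition principle and yields both theorems in a few lines. Exactness uses only the smooth dependence of solutions on initial data and the Weierstrass approximation theorem. Convergence uses Putinar's theorem in addition.

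The ingredients have precedents. The formulation and the mass estimate in Lemma~\ref{lem:mass}, which we reprove by essentially the same computation, come from \cite{source}. Testing a continuity equation with functions transported along characteristics is the classical duality method for uniqueness \cite[Sec.~8.1]{ags}, and functions of the initial state also occur inside the superposition proof of \cite{source}. Our test function is an auxiliary function in the sense of Fantuzzi and Goluskin, who construct nearly optimal ones by mollification when the trajectories stay in a compact set \cite[App.~D]{fantuzzi}. Related constructions appear in converse theorems for barrier certificates \cite{maghenem,li}. Our function is smooth without mollification, and it is valid on the whole compactified space, including the points at infinity. The passage from a smooth certificate to an SOS certificate is standard; see, e.g., \cite{fantuzzi}.

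\subsection{Outline}

Sections~\ref{sec:problem} and~\ref{sec:compactification} recall the setting. The two theorems are proved in Sections~\ref{sec:gap} and~\ref{sec:convergence}. Section~\ref{sec:superposition}, on which they do not depend, gives a short proof of the superposition principle. Section~\ref{sec:example} writes out the test function in an example.

\subsection{Notation}

We write $\mathcal M_+(\mathcal A)$ for the finite nonnegative Borel measures on $\mathcal A$, $\mass(\mu)$ for total mass, $\delta_a$ for a Dirac measure and $F_\#\mu$ for a pushforward. The space $C_c^\infty(\mathcal A)$ consists of the smooth functions $\psi$ whose support $\spt\psi$ is a compact subset of $\mathcal A$.

\section{Problem statement}
\label{sec:problem}

Let $f\in\mathbb R[x]$ have degree $d$, with $d=0$ if $f=0$. Let $x(\cdot;y)$ be the maximal solution, forward and backward in time, of
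\begin{equation}
\label{eq:system}
  \dot x=f(x),\qquad x(0)=y,
\end{equation}
and let $t_{\max}(y)\in(0,\infty]$ be its forward existence time. If $t_{\max}(y)$ is finite, then $|x(t;y)|\to\infty$ as $t\uparrow t_{\max}(y)$. By the standard theorem on dependence on initial data, $x(t;y)$ is defined and smooth on an open set $\Omega\subset\mathbb R^2$. Hence
\begin{equation}
\label{eq:flow}
  \Psi(t,y):=(t,x(t;y))
\end{equation}
is a diffeomorphism from $\Omega$ onto the open set $\{(t,\xi):(-t,\xi)\in\Omega\}$, with inverse $(t,\xi)\mapsto(t,x(-t;\xi))$.

Fix a horizon $T>0$, an initial set $\mathcal X_0=[x_{\min},x_{\max}]$ and an even integer $q\geq2$. With $h(x):=x^q/(1+x^q)$, the peak estimation problem is
\begin{align}
\label{eq:peak}
  p^*={}&\sup_{y,\tau}\ h(x(\tau;y))\\
  \mathrm{s.t.}\quad&y\in\mathcal X_0,\quad 0\leq\tau\leq T,\quad \tau<t_{\max}(y).\notag
\end{align}
The supremum of $|x(\tau;y)|$ under these constraints is $(p^*/(1-p^*))^{1/q}$ if $p^*<1$, and it is infinite if $p^*=1$.

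Put $\rho:=\max\{d-2,0\}$. For $d\leq2$, let $C:=T$. For $d\geq3$, take $R\geq1$ and $c>0$ with $\mathcal X_0\subset[-R,R]$ and $|f(x)|\geq c|x|^d$ for $|x|\geq R$, and let
\[
  C:=T(1+R^q)^{\rho/q}+\frac{2^{\rho/q}}{cR}.
\]

\begin{lemma}
\label{lem:mass}
If $(y,\tau)$ is admissible in \eqref{eq:peak}, then
\[
  \int_0^\tau\bigl(1+x(t;y)^q\bigr)^{\rho/q}\,dt\leq C.
\]
\end{lemma}

\begin{proof}
For $d\leq2$ the integrand is $1$. Let $d\geq3$. The times with $|x|\leq R$ contribute at most $T(1+R^q)^{\rho/q}$. At the other times the integrand is at most
\[
  2^{\rho/q}|x|^{d-2}\leq\frac{2^{\rho/q}}{c}\,\frac{|\dot x|}{x^2}.
\]
The solution is monotone and starts in $[-R,R]$, so the integral of $|\dot x|/x^2$ over these times is at most $\int_R^\infty r^{-2}\,dr=1/R$.
\end{proof}

\section{Compactification and weighted occupation measures}
\label{sec:compactification}

Following \cite{source}, introduce the coordinates
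\[
  w(x):=(1+x^q)^{-1/q},\qquad z(x):=x\,w(x),
\]
in which $x=z/w$ and $h(x)=z^q$. They identify $\mathbb R$ with the part $w>0$ of the arc
\[
  \mathcal B_q:=\{(z,w):z^q+w^q=1,\ w\geq0\},
\]
whose endpoints $(\pm1,0)$ stand for $\pm\infty$. The initial set becomes
\[
  \mathcal Y_0:=\{(z,w)\in\mathcal B_q:x_{\min}w\leq z\leq x_{\max}w\}.
\]
We set $\mathcal K:=[0,T]\times\mathcal B_q$ and $\mathcal K_0:=\{0\}\times\mathcal Y_0$.

A \emph{test function} is a $C^1$ function $\phi(t,z,w)$ on a neighborhood of $\mathcal K$. With $\widetilde f(z,w):=w^df(z/w)$, define
\begin{gather*}
  \mathcal L\phi:=w^\rho\,\partial_t\phi+F_z\,\partial_z\phi+F_w\,\partial_w\phi,\\
  F_z:=w^{q+1-d+\rho}\widetilde f,\qquad
  F_w:=-z^{q-1}w^{2-d+\rho}\widetilde f.
\end{gather*}
The coefficients are polynomials because $\rho\geq d-2$. Since $z'(x)=w^{q+1}$ and $w'(x)=-z^{q-1}w^2$, on $\mathcal K\cap\{w>0\}$ we have
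\begin{equation}
\label{eq:chain}
  \mathcal L\phi=w^\rho\,\bigl(\partial_t+f(x)\partial_x\bigr)\bigl[\phi(t,z(x),w(x))\bigr].
\end{equation}

\begin{definition}
\label{def:measures}
Let $\gamma_y(t)\in\mathcal B_q$ be the image of $x(t;y)$, continued to $t=t_{\max}(y)$ by its limit if this time is finite. For $y\in\mathcal X_0$ and $0\leq\tau\leq\min\{T,t_{\max}(y)\}$, the \emph{stopped solution} $(\tau,\gamma_y|_{[0,\tau]})$ generates the measures
\begin{gather*}
  \eta_0:=\delta_{(0,\gamma_y(0))},\qquad \eta_T:=\delta_{(\tau,\gamma_y(\tau))},\\
  \nu:=\int_0^\tau w(x(t;y))^{-\rho}\,\delta_{(t,\gamma_y(t))}\,dt.
\end{gather*}
\end{definition}

Lemma~\ref{lem:mass} says that $\mass(\nu)\leq C$, and integrating \eqref{eq:chain} gives the weighted continuity equation
\begin{equation}
\label{eq:liouville}
  \int\mathcal L\phi\,d\nu=\int\phi\,d\eta_T-\int\phi\,d\eta_0.
\end{equation}
Both facts persist in the limit $\tau\uparrow t_{\max}(y)$. The relaxation of \eqref{eq:peak} studied in \cite{source} is
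\begin{align}
\label{eq:measure}
  p_{\mathrm c}^*:={}&\sup_{\eta_0,\nu,\eta_T}\int z^q\,d\eta_T\\
  \mathrm{s.t.}\quad&\eqref{eq:liouville}\text{ for all }\phi\in\mathbb R[t,z,w],\notag\\
  &\eta_0\in\mathcal M_+(\mathcal K_0),\quad \nu,\eta_T\in\mathcal M_+(\mathcal K),\notag\\
  &\mass(\eta_0)=1,\quad\mass(\nu)\leq C.\notag
\end{align}
By the $C^1$ form of the Weierstrass theorem, every test function is a limit of polynomials, uniformly on $\mathcal K$ together with its first derivatives. A feasible triple therefore satisfies \eqref{eq:liouville} for every test function.

\section{A first integral and no relaxation gap}
\label{sec:gap}

We now construct the test function on which both theorems rest.

\begin{lemma}
\label{lem:certificate}
For every $\lambda>p^*$ there is a test function $v$ such that
\[
  \mathcal Lv=0\ \text{on }\mathcal K,\qquad
  v=\lambda\ \text{on }\mathcal K_0,\qquad
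  v\geq z^q\ \text{on }\mathcal K.
\]
\end{lemma}

\begin{proof}
If $p^*=1$, take $v\equiv\lambda$. If $p^*<1$, then $t_{\max}>T$ on $\mathcal X_0$. The open set
\[
  \{(t,y)\in\Omega:h(x(t;y))<\lambda\}
\]
thus contains the compact set $[0,T]\times\mathcal X_0$, and hence an open rectangle $J\times N$ around it. Choose $\alpha\in C_c^\infty(J)$ and $\psi\in C_c^\infty(N)$ with values in $[0,1]$, such that $\alpha=1$ on $[0,T]$ and $\psi=1$ on $\mathcal X_0$. Define
\[
  u(t,x(t;y)):=\alpha(t)\psi(y)\qquad\text{for }(t,y)\in J\times N,
\]
and $u:=0$ outside $\Psi(J\times N)$. As \eqref{eq:flow} is a diffeomorphism, $u\in C_c^\infty(\mathbb R^2)$. Set
\[
  v(t,z,w):=\lambda+1-u(t,z/w),
\]
with $v:=\lambda+1$ for $w=0$. This function is constant near $(z,w)=(\pm1,0)$, so it is smooth near $\mathcal K$.

For $0\leq t\leq T$, the function $u$ is constant along solutions, so $\mathcal Lv=0$ by \eqref{eq:chain}. On $\mathcal K_0$ we have $u=1$, so $v=\lambda$. Where $u\neq0$, the choice of $J\times N$ gives $z^q<\lambda\leq v$. On the rest of $\mathcal K$ we have $z^q\leq1<\lambda+1=v$.
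\end{proof}

\begin{theorem}
\label{thm:gap}
Problems \eqref{eq:peak} and \eqref{eq:measure} have the same value: $p_{\mathrm c}^*=p^*$.
\end{theorem}

\begin{proof}
The triples of Definition~\ref{def:measures} are feasible, so $p_{\mathrm c}^*\geq p^*$. Let $\lambda>p^*$ and take $v$ from Lemma~\ref{lem:certificate}. For any feasible triple, \eqref{eq:liouville} gives
\[
  \int z^q\,d\eta_T\leq\int v\,d\eta_T=\int v\,d\eta_0=\lambda.
\]
Letting $\lambda\downarrow p^*$ yields $p_{\mathrm c}^*\leq p^*$.
\end{proof}

Notice that the upper bound uses neither the constraint $\mass(\nu)\leq C$ nor the particular value of $\rho$.

\section{Convergence of the moment-SOS hierarchy}
\label{sec:convergence}

As in \cite{source}, describe $\mathcal K$ by polynomial inequalities $g_j\geq0$ that include a redundant ball constraint, an equation being counted as two inequalities. Let $\mathcal Q$ be the set of polynomials $s_0+\sum_js_jg_j$ in which all $s_j$ are sums of squares. Define $\mathcal Q_0$ likewise for $\mathcal K_0$. Putinar's theorem \cite{putinar} states that, for such descriptions, every polynomial that is strictly positive on $\mathcal K$ (resp.\ $\mathcal K_0$) belongs to $\mathcal Q$ (resp.\ $\mathcal Q_0$).

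The $k$th moment relaxation \cite{lasserre2010} replaces $\eta_0,\nu,\eta_T$ by linear functionals $\ell_0,\ell,\ell_T$ on polynomials of bounded degree. Its value $p_k$ is the supremum of $\ell_T(z^q)$ subject to
\begin{gather*}
  \ell(\mathcal L\phi)=\ell_T(\phi)-\ell_0(\phi)\quad\text{for }\deg\phi\leq k,\\
  \ell_0(1)=1,\qquad\ell(1)\leq C,
\end{gather*}
with $\ell,\ell_T$ (resp.\ $\ell_0$) nonnegative on those elements of $\mathcal Q$ (resp.\ $\mathcal Q_0$) whose summands obey the degree bound. The degree bounds are large enough for these expressions to be defined, are nondecreasing in $k$ and tend to infinity. Their exact choice does not matter.

\begin{theorem}
\label{thm:convergence}
The values $p_k$ are nonincreasing and converge to $p_{\mathrm c}^*=p^*$.
\end{theorem}

\begin{proof}
A feasible point of \eqref{eq:measure} or of relaxation $k+1$ restricts to one of relaxation $k$, so $p_k\geq p_{k+1}\geq p_{\mathrm c}^*\geq p^*$.

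Let $\lambda>p^*$ and $\varepsilon>0$. Approximate the function $v$ of Lemma~\ref{lem:certificate} by a polynomial $\phi$ with $|\phi-v|<\varepsilon$ and $|\mathcal L\phi|<\varepsilon$ on $\mathcal K$. By Putinar's theorem,
\[
  \phi+\varepsilon-z^q\in\mathcal Q,\quad
  \varepsilon-\mathcal L\phi\in\mathcal Q,\quad
  \lambda+\varepsilon-\phi\in\mathcal Q_0.
\]
For large $k$, we have $\deg\phi\leq k$ and these three representations obey the degree bounds. Every feasible point has $\ell_T(1)=\ell_0(1)=1$, and hence
\begin{align*}
  \ell_T(z^q)&\leq\ell_T(\phi)+\varepsilon
  =\ell_0(\phi)+\ell(\mathcal L\phi)+\varepsilon\\
  &\leq\lambda+(C+2)\varepsilon.
\end{align*}
Letting $\varepsilon\downarrow0$ and $\lambda\downarrow p^*$ gives $\lim_kp_k\leq p^*$.
\end{proof}

\section{Superposition}
\label{sec:superposition}

Both theorems are now proved. Since the superposition principle \cite[Prop.~1]{source} is of independent interest, we show that transported bump functions give it as well. Only here do we have to examine the points at infinity. Put
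\begin{gather*}
  \mathcal D:=\{(t,y)\in[0,T]\times\mathbb R:t\leq t_{\max}(y)\},\\
  \Gamma(t,y):=(t,\gamma_y(t)),\qquad \mathcal U:=\Gamma(\mathcal D)\subset\mathcal K.
\end{gather*}

\begin{lemma}
\label{lem:transport}
The set $\mathcal D$ is closed and $\Gamma:\mathcal D\to\mathcal U$ is a homeomorphism. For each $\psi\in C_c^\infty(\mathbb R)$ there is a test function $\widehat\psi$ with $\widehat\psi(\Gamma(t,y))=\psi(y)$ on $\mathcal D$, $\widehat\psi=0$ on $\mathcal K\setminus\mathcal U$, and $\mathcal L\widehat\psi=0$ on $\mathcal K$.
\end{lemma}

\begin{proof}
We show that $\Gamma$ is continuous and injective, that $\mathcal U$ is open in $\mathcal K$, and that $\Gamma^{-1}$ is smooth. At points with $w>0$, this follows from \eqref{eq:flow}.

Suppose that some solution reaches $\sigma\infty$ in finite positive time, where $\sigma=\pm1$. Then $d\geq2$, and the initial states of all such solutions form the component $I$ of $\{f\neq0\}$ adjacent to $\sigma\infty$. On $I$, the function $t_{\max}$ equals
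\[
  E(y):=\int_y^{\sigma\infty}\frac{d\xi}{f(\xi)},
\]
which is a diffeomorphism onto an interval $(0,b)$ with $b\leq\infty$. In particular, $t_{\max}$ is continuous wherever it is finite, so $\mathcal D$ is closed. Set $E(\sigma\infty):=0$. Near $(z,w)=(\sigma,0)$, the substitution $\xi=1/s$ gives
\[
  E(z/w)=\int_0^{w/z}\frac{s^{d-2}}{\widetilde f(1,s)}\,ds.
\]
The right side is smooth across $w=0$, since $\widetilde f(1,0)\neq0$ is the leading coefficient of $f$. For $y\in I$ and $z/w\in I\cup\{\sigma\infty\}$, the relation $\Gamma(t,y)=(t,z,w)$ reads
\[
  E(y)=t+E(z/w).
\]
Solving for $z/w$ shows that $\Gamma$ is continuous up to the escape time. Solving for $y$ shows that a point $(t,\sigma,0)\in\mathcal U$ has only one preimage, and gives a smooth inverse on a neighborhood of that point in $\mathcal K$.

The prescribed function $\widehat\psi$ is therefore smooth on $\mathcal U$, and it vanishes outside the compact subset $\Gamma(\mathcal D\cap\{y\in\spt\psi\})$ of $\mathcal U$. So it has a smooth extension near each point of $\mathcal K$, and a partition of unity makes it a test function. Finally, $\mathcal L\widehat\psi=0$ for $w>0$ by \eqref{eq:chain}, and for $w=0$ by continuity.
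\end{proof}

We identify the stopped solutions with the points $(\tau,y)$ of the compact set $\mathcal D_0:=\mathcal D\cap\{y\in\mathcal X_0\}$.

\begin{proposition}[Superposition principle]
Every feasible triple $(\eta_0,\nu,\eta_T)$ of \eqref{eq:measure} is the average of the triples of Definition~\ref{def:measures} with respect to a probability measure $\boldsymbol\eta$ on stopped solutions.
\end{proposition}

\begin{proof}
Take $\psi\in C_c^\infty(\mathbb R)$ with $\psi\leq1$ and $\{\psi=1\}=\mathcal X_0$. Testing \eqref{eq:liouville} with $1$ and with $1-\widehat\psi$ shows that $\eta_T$ is a probability measure on $\Gamma(\mathcal D_0)$. Let $\boldsymbol\eta:=(\Gamma^{-1})_\#\eta_T$. Averaging with respect to $\boldsymbol\eta$ gives a feasible triple $(\eta_0',\nu',\eta_T)$ with the same last component. Thus, for every test function,
\begin{equation}
\label{eq:difference}
  \int\mathcal L\phi\,d(\nu-\nu')=\int\phi\,d(\eta_0'-\eta_0).
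\end{equation}
Taking $\phi=\widehat\psi$ with arbitrary $\psi\in C_c^\infty(\mathbb R)$ gives $\eta_0'=\eta_0$, so the right side always vanishes.

Next, $\phi=t^{j+1}\widehat\psi$ gives $\int t^j\widehat\psi\,w^\rho\,d(\nu-\nu')=0$ for all integers $j\geq0$. The functions $t^j\psi(y)$ determine finite measures on $\mathcal D$, so $w^\rho\nu$ and $w^\rho\nu'$ agree on $\mathcal U$. They have equal mass, by the choice $\phi=t$, and $\nu'$ is concentrated on $\mathcal U$. Hence they agree on $\mathcal K$.

If $d\leq2$, this says that $\nu=\nu'$. If $d\geq3$, it says that $\nu-\nu'$ is the restriction of $\nu$ to the $\nu'$-null set $\{w=0\}$. On this set,
\[
  \mathcal L(wF_w)=F_w^2=\widetilde f(1,0)^2>0,
\]
so \eqref{eq:difference} with $\phi=wF_w$ gives $\nu=\nu'$ again.
\end{proof}

\section{Example}
\label{sec:example}

The system $\dot x=x^3-x$ with $T=1$ and $q=2$ is treated numerically in \cite{source}. Its flow is
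\[
  x(t;y)=\frac{y}{\sqrt{y^2-(y^2-1)e^{2t}}}.
\]
For $\mathcal X_0=[0.9,1.2]$ we have $t_{\max}(1.2)=\frac12\log\frac{36}{11}<1$, so $p^*=1$ and the function of Lemma~\ref{lem:certificate} is constant.

For $\mathcal X_0=[1.01,1.02]$ we have $p^*=h(x(1;1.02))\approx0.58375$. Take $\lambda=0.6$. Since $h(x(1;1.023))<0.599$, any $\psi\in C_c^\infty((1,1.023))$ with values in $[0,1]$ and equal to one on $\mathcal X_0$ can be used. On $\mathcal K$, the resulting function is
\[
  v=1.6-\psi\left(\frac{z}{\sqrt{z^2-(z^2-w^2)e^{-2t}}}\right)
\]
for $w>0$, and $v=1.6$ for $w=0$. It certifies that $p_{\mathrm c}^*\leq0.6$. Shrinking the support of $\psi$ toward $\mathcal X_0$ allows any $\lambda>p^*$ in place of $0.6$.

\section{Conclusion}

Exactness of the weighted relaxation and convergence of its hierarchy both follow from one first integral that is constant near infinity. The construction of this function does not rely on the state being scalar. In the two theorems, the scalar structure serves only the purpose identified in \cite{source}: it supplies a weight that makes the data polynomial while keeping the mass of every trajectory bounded.

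\end{document}
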